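\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\median}{median}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\newcommand{\join}{\mathop{\bowtie}\nolimits_{i<j}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Characterizing the integer points in UTVPI polyhedra:\\
a short proof by unit steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The form of the constraints that define a set can often be read off from the operations that preserve the set.
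Kimura, Makino, Yamada, and Yoshizumi proved a theorem of this kind for unit-two-variable-per-inequality (UTVPI) systems: a subset of $\Z^n$ is the integer solution set of such a system if and only if it is closed under the directed discrete midpoint operation and the median operation, or equivalently, under the former and some majority operation.
Their proofs pass through the theory of integrally convex sets.
In this paper, we give a short self-contained proof that uses no convexity.
For each integer point outside the set we write down a separating inequality, and we verify it by a single walk in the lattice.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns the sets of integer vectors defined by unit-two-variable-per-inequality (UTVPI) systems, that is, by inequalities $\pm x_i\pm x_j\ge b$ and $\pm x_i\ge b$.
Kimura, Makino, Yamada, and Yoshizumi~\cite[Theorems 4.9 and 4.1\,(iii)]{KMYY24} showed that these are exactly the subsets of $\Z^n$ closed under two componentwise operations.
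One is the median of three integers.
The other is the directed discrete midpoint $\mu(x,y)$, which is $(x+y)/2$ rounded toward $x$.
They also showed that it is enough to assume an arbitrary majority operation in place of the median.

We give a direct proof of this theorem, including the version for arbitrary majority operations and with no boundedness assumption.
The main task is to separate a point $z\notin S$ from a set $S$ closed under the operations.
Take a smallest set $I$ of coordinates on which no vector of $S$ agrees with $z$.
The majority operation forces $|I|\le 2$.
After moving $z$ to the origin and choosing the directions of the axes, the separating inequality is simply
\[
\sum_{i\in I}x_i\ge 1.
\]
The reason is that iterating $\mu$ lets us walk inside $S$ from any vector toward any other, with every coordinate moving by one unit per step until it reaches its target.
Starting from a vector that violates the inequality, one such walk meets a vector that vanishes on $I$.

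\subsection*{Related work}
The closest works are~\cite{KMYY24} and the later paper~\cite{KMYY26} by the same authors.
Both obtain a UTVPI representation by combining the following three results.
\begin{itemize}
\item A set closed under a majority operation is 2-decomposable~\cite{BP75,JCC98}.
\item A $\mu$-closed set is integrally convex~\cite{TT21}. This rests on the theorem that integral convexity can be tested at midpoints alone~\cite[Theorem 2.1]{MT23}, which is proved by repeatedly modifying a convex combination.
\item An integrally convex subset of $\Z^2$ is representable by a UTVPI system~\cite[Proposition 2.1]{MMTT19}. This is proved by assembling the convex hull from its pieces in unit squares.
\end{itemize}
Here, 2-decomposability and integral convexity are as defined in Sections~\ref{sec:preliminaries} and~\ref{sec:decomposability}.
The appendix of~\cite{KMYY24} contains another proof of the second result in the plane.
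It uses Carath\'eodory's theorem, determines the $\mu$-closures of two and of three points, and again relies on the third result.

Our proof needs neither the second nor the third result.
From the first we borrow the classical argument of Baker and Pixley~\cite{BP75}, which is the step that gives $|I|\le2$.
Two further ingredients are known, and we prove each in a few lines.
\begin{itemize}
\item The fact that the walk stays in $S$ (Lemma~\ref{lem:step}) is a special case of the parallelogram property of Tamura and Tsurumi~\cite[Theorem 4.1]{TT21}.
\item The easier direction of the theorem (Proposition~\ref{prop:closed}) is~\cite[Proposition 4.10]{KMYY24} and~\cite[Lemma 4.5]{KMYY26}. Its part on $\mu$ also follows from~\cite[Theorem 3.8]{TT21}, and its part on the median from the work of Bodirsky and Mamino~\cite{BM18}.
\end{itemize}
Our contribution is the separation argument in Lemma~\ref{lem:separation}, which goes from the walk straight to the inequalities.

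\subsection*{Outline}
Section~\ref{sec:preliminaries} fixes the notation.
Section~\ref{sec:main} states the theorem and contains its entire proof.
Section~\ref{sec:decomposability} is a supplement, in which we recover the characterizations of the same class by 2-decomposability from~\cite{KMYY24,KMYY26}.
Section~\ref{sec:conclusion} closes with a question.

\section{Preliminaries}
\label{sec:preliminaries}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$.
Operations on $\Z$ act on vectors componentwise.
A set $S\subseteq\Z^n$ is \emph{closed under} $f:\Z^k\to\Z$, or \emph{$f$-closed}, if $f$ maps any $k$ vectors of $S$ to a vector of $S$.

\begin{definition}[Representability]
A \emph{UTVPI inequality} is an inequality $a^Tx\ge b$, where $b\in\R$ and $a\in\{0,\pm1\}^n$ has at most two nonzero entries.
A subset of $\Z^n$ is \emph{representable by a UTVPI system} if it is the set of integer solutions of finitely many UTVPI inequalities.
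\end{definition}

\begin{definition}[Operations]
The \emph{directed discrete midpoint} $\mu$ and the \emph{unit step} $\sigma$ are given by
\[
\mu(x,y)=
\begin{cases}
\lceil (x+y)/2\rceil & \text{if } x\ge y,\\
\lfloor (x+y)/2\rfloor & \text{if } x<y,
\end{cases}
\qquad\qquad
\sigma(x,y)=x+\sgn(y-x),
\]
where $\sgn(0)=0$.
A \emph{majority operation} is a map $f:\Z^3\to\Z$ that returns $x$ whenever at least two of its arguments equal $x$.
An example is $\median$, which returns the middle one of its arguments in sorted order.
\end{definition}

Write $\pi_{i,j}(x)=(x_i,x_j)$.
For sets $T_{i,j}\subseteq\Z^2$ ($1\le i<j\le n$), the \emph{join} $\join T_{i,j}$ consists of the vectors $x\in\Z^n$ with $\pi_{i,j}(x)\in T_{i,j}$ for all $i<j$.

\begin{definition}[2-decomposability~\cite{JCC98}]
We call $S\subseteq\Z^n$ \emph{2-decomposable} if $S=\join\pi_{i,j}(S)$.
\end{definition}

\begin{remark}
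\label{rem:symmetry}
Integer translations and the reflections $x_i\mapsto-x_i$ commute with $\mu$, $\sigma$, and $\median$, and they turn UTVPI inequalities into UTVPI inequalities.
They need not commute with a general majority operation, so we apply them only after that operation has been used.
\end{remark}

\section{UTVPI representation and closedness under operations}
\label{sec:main}

\subsection{Main result}

We first derive the theorem from three statements, which are proved in Subsection~\ref{subsec:remaining}.

\begin{theorem}[Kimura, Makino, Yamada, and Yoshizumi~\cite{KMYY24}]
\label{thm:main}
The following are equivalent for every $S\subseteq\Z^n$.
\begin{itemize}
\item[(i)] $S$ is representable by a UTVPI system.
\item[(ii)] $S$ is closed under $\mu$ and $\median$.
\item[(iii)] $S$ is closed under $\mu$ and some majority operation.
\end{itemize}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii) is Proposition~\ref{prop:closed}, and (ii) $\Rightarrow$ (iii) is trivial.
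For (iii) $\Rightarrow$ (i), we may assume $S\ne\emptyset$, since the empty set is representable.
By Lemmas~\ref{lem:step} and~\ref{lem:separation}, $S$ is the set of integer solutions of all UTVPI inequalities that hold on $S$.
There are finitely many coefficient vectors $a$, and for each one that occurs it suffices to keep $a^Tx\ge\min_{y\in S}a^Ty$.
\end{proof}

\subsection{Remaining proofs}
\label{subsec:remaining}

\begin{proposition}
\label{prop:closed}
Every set representable by a UTVPI system is closed under $\mu$ and $\median$.
\end{proposition}

\begin{proof}
Closedness is preserved by intersections, so we consider one inequality.
Both operations return a value between their smallest and largest arguments, which settles inequalities with at most one variable.
After reflecting and rounding $b$ up, we are left with $x_i+x_j\ge b$, where $b\in\Z$.

Let $x,y$ be solutions and $u=\mu(x,y)$.
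If both $u_i$ and $u_j$ are rounded strictly down, then $u_i\ge x_i$ and $u_j\ge x_j$, since the rounding is toward $x$.
Otherwise the integer $u_i+u_j$ is at least $b-\frac12$.
In both cases $u_i+u_j\ge b$.

Let $u$ be the median of three solutions.
At least two of them satisfy $x_i\le u_i$, and at least two satisfy $x_j\le u_j$.
Hence one of them satisfies both, and $u_i+u_j\ge b$.
\end{proof}

\begin{lemma}
\label{lem:step}
Every $\mu$-closed set $S\subseteq\Z^n$ is $\sigma$-closed.
\end{lemma}

\begin{proof}
Let $x,y\in S$, and replace $y$ by $\mu(y,x)\in S$ repeatedly.
Each replacement keeps the sign of $y_i-x_i$ and changes its absolute value from $d$ to $\lceil d/2\rceil$.
Eventually every nonzero difference has absolute value one, and the vector reached is $\sigma(x,y)$ for the original $y$.
\end{proof}

The next lemma is the heart of the proof.
The 2-decomposable case is included for use in Section~\ref{sec:decomposability}.

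\begin{lemma}[Separation]
\label{lem:separation}
Let $S\subseteq\Z^n$ be nonempty and $\sigma$-closed.
Assume that $S$ is closed under a majority operation $f$, or that $S$ is 2-decomposable.
Then every $z\in\Z^n\setminus S$ violates a UTVPI inequality that holds on $S$.
\end{lemma}

\begin{proof}
Choose $I\subseteq[n]$ of minimum size such that no vector of $S$ agrees with $z$ on $I$.
Such a set exists since $z\notin S$, and it is nonempty since $S\neq\emptyset$.
By minimality, for each $i\in I$ some $p^{(i)}\in S$ agrees with $z$ on $I\setminus\{i\}$, and necessarily $p^{(i)}_i\ne z_i$.

We have $|I|\le2$.
Indeed, for distinct $i,j,k\in I$, the vector $f(p^{(i)},p^{(j)},p^{(k)})\in S$ would agree with $z$ on $I$, because at each coordinate in $I$ at least two of the arguments do.
If $S$ is 2-decomposable instead, then $|I|\le2$ holds by definition.

By Remark~\ref{rem:symmetry}, we may now assume that $z=0$ and $p^{(i)}_i>0$ for all $i\in I$.
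Then $z$ violates the UTVPI inequality
\[
\sum_{i\in I}x_i\ge1.
\]
Suppose that some $x\in S$ also violates it.
Choose $i\in I$ with $x_i$ smallest, and put $t=-x_i\ge0$.
If $I$ has a second element $j$, then $x_i\le x_j$ and $x_i+x_j\le0$ give $|x_j|\le t$.

Walk $t$ steps from $x$ toward $p^{(i)}$, that is, apply the map $y\mapsto\sigma(y,p^{(i)})$ to $x$ a total of $t$ times.
Coordinate $i$ starts at $-t$ and has a positive target, so it ends at $0$.
Coordinate $j$, if present, has target $0$ and starts within distance $t$ of it, so it also ends at $0$.
The walk therefore ends at a vector of $S$ that agrees with $z$ on $I$, a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Characterizations by 2-decomposability}
\label{sec:decomposability}

Further descriptions of the same class appear in~\cite[Theorem 4.1\,(iii) and Proposition 4.3]{KMYY24} and in~\cite{KMYY26}.
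For completeness we derive them as well.
Let $\cl_\mu(T)$ denote the smallest $\mu$-closed set containing $T$.

\begin{corollary}
\label{cor:join}
For $S\subseteq\Z^n$, conditions (i)--(iii) of Theorem~\ref{thm:main} are equivalent to each of the following.
\begin{itemize}
\item[(iv)] $S=\join\cl_\mu(\pi_{i,j}(S))$.
\item[(v)] $S$ is $\mu$-closed and 2-decomposable.
\end{itemize}
\end{corollary}

\begin{proof}
For (i) $\Rightarrow$ (iv), group the inequalities by pairs of variables to write $S=\join T_{i,j}$.
Each $T_{i,j}$ contains $\pi_{i,j}(S)$ and is $\mu$-closed by Proposition~\ref{prop:closed}.
Hence
\[
S\subseteq\join\pi_{i,j}(S)\subseteq\join\cl_\mu(\pi_{i,j}(S))\subseteq\join T_{i,j}=S.
\]
The first two inclusions hold for every $S$, and a join of $\mu$-closed sets is $\mu$-closed.
This gives (iv) $\Rightarrow$ (v).
Finally, (v) $\Rightarrow$ (i) follows from Lemmas~\ref{lem:step} and~\ref{lem:separation} exactly as (iii) $\Rightarrow$ (i) did.
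\end{proof}

\begin{definition}[Integral convexity]
For $u\in\R^n$, let $N(u)=\{x\in\Z^n : \|x-u\|_\infty<1\}$.
We call $S\subseteq\Z^n$ \emph{integrally convex} if every point $u$ of the convex hull $\conv(S)$ lies in $\conv(S\cap N(u))$.
\end{definition}

The case $n=2$ of the next statement is~\cite[Proposition 2.1]{MMTT19}, so this input of the earlier proofs is now a consequence.
The only-if part adapts the exchange argument of~\cite[Theorem 2.1]{MT23}, and the observation on projections in the if part is from~\cite{MM19}.

\begin{corollary}
A set $S\subseteq\Z^n$ satisfies (i)--(v) if and only if it is 2-decomposable and integrally convex.
\end{corollary}

\begin{proof}
For the only-if part, assume (v) and let $u\in\conv(S)$.
Take a bounded box $B$ with $u\in\conv(S\cap B)$.
Among the convex combinations $u=\sum_{x\in S\cap B}\lambda_xx$, choose one that minimizes $\sum\lambda_x\|x\|_2^2$.
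Suppose that $x,y$ have positive weights and $\|x-y\|_\infty\ge2$.
The vectors $\mu(x,y),\mu(y,x)\in S\cap B$ have sum $x+y$.
They are no farther apart than $x,y$ in any coordinate, and strictly closer in some coordinate.
Moving a small equal weight from $x,y$ to them would thus decrease the objective.
Hence, in each coordinate, the vectors of positive weight take one value or two consecutive values, and so they lie in $N(u)$.

For the if part, we show that each $T=\pi_{i,j}(S)$ is $\mu$-closed, which gives (iv).
Since $\pi_{i,j}(N(u))\subseteq N(\pi_{i,j}(u))$ for all $u\in\R^n$, the set $T$ is integrally convex.
Suppose that $x,y\in T$ and $w=\mu(x,y)\notin T$, and put $m=(x+y)/2$.
Then $N(m)$ is the vertex set of a point, a unit segment, or a unit square with center $m$, and it contains $w$.
As $m\in\conv(T\cap N(m))$, it must be a square in which both neighbors of $w$ belong to $T$.
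Translate and reflect so that $w=0$ and these neighbors are $(1,0)$ and $(0,1)$.
Since $\mu$ rounds toward $x$, we have $x\le0$, and so $x+|x_1|(1,0)+|x_2|(0,1)=0$.
Thus $w\in\conv(T)$, and $N(w)=\{w\}$ gives $w\in T$, a contradiction.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

We have proved the characterization of UTVPI-representable sets by choosing a smallest set of coordinates that excludes a given point and following one walk by unit steps.
If the majority operation is replaced by a near-unanimity operation of arity $k+1$, the argument of Baker and Pixley gives $|I|\le k$.
Our estimate $|x_j|\le t$, however, uses $|I|\le2$.
It would be interesting to know which inequalities describe the $\mu$-closed sets that admit such an operation for $k\ge3$.

\begin{thebibliography}{9}

\bibitem{BP75}
K.~A. Baker and A.~F. Pixley.
Polynomial interpolation and the Chinese remainder theorem for algebraic systems.
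\emph{Mathematische Zeitschrift}, 143:165--174, 1975.

\bibitem{BM18}
M.~Bodirsky and M.~Mamino.
A polynomial-time algorithm for median-closed semilinear constraints.
Preprint, 2018.

\bibitem{JCC98}
P.~Jeavons, D.~Cohen, and M.~C. Cooper.
Constraints, consistency and closure.
\emph{Artificial Intelligence}, 101:251--265, 1998.

\bibitem{KMYY24}
K.~Kimura, K.~Makino, S.~Yamada, and R.~Yoshizumi.
Characterizing the integer points in 2-decomposable polyhedra by closedness under operations.
arXiv:2401.06405, 2024.

\bibitem{KMYY26}
K.~Kimura, K.~Makino, S.~Yamada, and R.~Yoshizumi.
UTVPI-representable integer point sets: discrete convexity, polymorphisms, and pairwise closure.
arXiv:2608.24078, 2026.

\bibitem{MM19}
S.~Moriguchi and K.~Murota.
Projection and convolution operations for integrally convex functions.
\emph{Discrete Applied Mathematics}, 255:283--298, 2019.

\bibitem{MMTT19}
S.~Moriguchi, K.~Murota, A.~Tamura, and F.~Tardella.
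Scaling, proximity, and optimization of integrally convex functions.
\emph{Mathematical Programming}, 175:119--154, 2019.

\bibitem{MT23}
K.~Murota and A.~Tamura.
Recent progress on integrally convex functions.
\emph{Japan Journal of Industrial and Applied Mathematics}, 40:1445--1499, 2023.

\bibitem{TT21}
A.~Tamura and K.~Tsurumi.
Directed discrete midpoint convexity.
\emph{Japan Journal of Industrial and Applied Mathematics}, 38:1--37, 2021.
Theorem numbers refer to arXiv:2001.11676.

\end{thebibliography}

\end{document}
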